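# A SHORT EXISTENCE PROOF FOR THE OPTIMAL THICKNESS OF A THREE-LAYERED PLATE WITH AN OBSTACLE

Claude

*Autonomous unpublished manuscript*

Lovíšek proved that a three-layered plate above a rigid obstacle has a design of least weight under bounds on mean stresses, and that such a design can be reached by penalization. The thickness ranges over functions with prescribed bounds on values and slopes, the obstacle stays clear of the plate edge, and one design is assumed to satisfy the stress bounds. A short proof is given under the same assumptions. A single comparison of energies shows that the deflection is a Hölder continuous function of the thickness, with exponent 1/2. It then remains to minimize continuous functions on a compact set. Short proofs are also given for the accompanying results: minimization of the contact measure, control of strongly monotone variational inequalities, and subsequential convergence of finite element designs on a parallelogram with fixed unilateral supports.

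*Key words:* three-layered plate, obstacle, weight minimization, penalty method, Hölder continuity

## 1. Introduction

When a plate resting on an obstacle is made thicker, its stiffness and its own weight change, and so does the set of deflections available to it. The last effect is the main difficulty in optimizing the thickness, since the deflection of one design need not be admissible for a neighbouring one.

Control problems of this kind were studied by Bock and Lovíšek (1987) and Lovíšek (1992). Hlaváček (1994) treated weight minimization under stress constraints for a clamped plate with an obstacle, and Bock and Lovíšek (2001) used the contact forces as a cost. We are concerned with the main result of Lovíšek (2002), his Theorem 3 with Lemma 7: an optimal thickness of the three-layered plate exists, and penalized optima converge to one along a subsequence, together with their moments. His proof establishes Mosco convergence of the admissible sets, extracts a weak limit of the deflections, identifies it by lower semicontinuity, and then improves weak convergence to strong convergence.

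We replace these four steps by the single chain of inequalities (3.2). Given two designs, we take the deflection with the lower energy and move it slightly towards one fixed function lying strictly above all the obstacles. The result is admissible for the other design and has almost minimal energy there, so it is close to the other deflection. The main result, Theorem 1 below, follows without weak limits, convergence of sets or any stability theorem for variational inequalities. It also comes with a modulus of continuity for the state, which the original proof does not give.

The tools are classical. Restoring feasibility by a convex combination with a strictly feasible point is the device of Robinson (1975). In the form of a scaling it appears in Menaldi and Rautenberg (2021, Proposition 2.3), who refer to Hintermüller and Rautenberg and use it to verify Mosco convergence. Square-root stability under strong monotonicity or quadratic growth is known in parametric optimization (Yen, 1995; Bonnans and Shapiro, 2000). The contribution here is the direct argument for the plate, and none of these results is assumed.

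Theorems 2, 3 and 4 recover, in this order, Lemma 8, Theorems 1–2 and Theorem 4 of Lovíšek (2002). They are not needed for Theorem 1. In that part, Lemma 3 is a form of the stability theorem of Mosco (1969), and Lemma 4 uses local averaging in the spirit of Girault and Scott (2002). Both are proved in full.

## 2. Basic relations

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. The plate is clamped on a part $\partial\Omega_{disp}$ of the boundary of positive length, possibly the whole boundary. The remaining part is $\partial\Omega_{cont}$. Put

$$V=\{v\in H^2(\Omega):\ v=\partial v/\partial n=0\ \text{ on }\partial\Omega_{disp}\}$$

We write $\|\cdot\|$ for the norm of $H^2(\Omega)$ and $\|\cdot\|_\infty$ for that of $C(\overline\Omega)$. Two standard facts are used (Nečas, 1967): $H^2(\Omega)$ is compactly embedded in $C(\overline\Omega)$, and the Friedrichs inequality $\|v\|\le C\|\nabla^2v\|_{L_2(\Omega)}$ holds on $V$. Constants $C$ never depend on the design.

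The thickness $e$ of the outer layers belongs to

$$U_{ad}=\{e\in C^{0,1}(\overline\Omega):\ e_{\min}\le e\le e_{\max},\ \ |\partial e/\partial\xi|\le C_1,\ \ |\partial e/\partial\eta|\le C_2\}$$

Here $0<e_{\min}\le e_{\max}$, $C_1,C_2>0$, and $\xi,\eta$ are fixed Cartesian or skew coordinates. By the Arzelà–Ascoli theorem, $U_{ad}$ is compact in $C(\overline\Omega)$. The core thickness $H_0$ is either a given positive function in $C(\overline\Omega)$, or $H_0=c-e$ with a constant $c>e_{\max}$. The proofs cover both conventions.

With $\rho(e)=(H_0+e)^2e/2$, the moment field $\mathbf M(e,v)$ has the components

$$M_{xx}=\rho(e)(E_{11}v_{xx}+E_{12}v_{yy})\qquad M_{yy}=\rho(e)(E_{12}v_{xx}+E_{22}v_{yy})\qquad M_{xy}=2\rho(e)Gv_{xy}$$

The elastic constants satisfy $E_{11},E_{22},G>0$ and $E_{12}^2<E_{11}E_{22}$. For a load $\mathcal O\in V^*$ and specific weights $\omega_1,\omega_2>0$, define the bilinear form, the total load and the potential energy by

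$$a(e,v,z)=\int_\Omega(M_{xx}z_{xx}+M_{yy}z_{yy}+2M_{xy}z_{xy})\,d\Omega$$

$$f(e)=\mathcal O+\omega_1H_0+2\omega_2e\qquad\qquad \Pi(e,v)=\tfrac12a(e,v,v)-\langle f(e),v\rangle$$

The form is symmetric and uniformly bounded. Since $\rho(e)\ge e_{\min}^3/2$, the Friedrichs inequality gives a constant $\alpha>0$ such that

$$a(e,v,v)\ge\alpha\|v\|^2\qquad\forall e\in U_{ad},\ v\in V\tag{2.1}$$

Two kinds of admissible sets are considered. For an obstacle $\mathcal S\in C(\overline\Omega)$, the first is

$$K(e)=\{v\in V:\ v\ge\psi_e\text{ on }\overline\Omega\}\qquad\qquad\psi_e=\mathcal S+e+\tfrac12H_0\tag{2.2}$$

Let $\overline\psi$ be the function $\psi_e$ for $e\equiv e_{\max}$. Under either convention for $H_0$, we have $\psi_e\le\overline\psi$ and $|\psi_e-\psi_{e'}|\le|e-e'|$. Together with (2.2) we always assume, as Lovíšek does,

$$\overline\psi<0\quad\text{on }\partial\Omega\tag{H0}$$

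For an open set $\Omega_*$ with $\overline\Omega_*\subset\Omega$, the second is the fixed cone

$$K(e)=K=\{v\in V:\ v\ge0\text{ on }\Omega_*\text{ and on }\partial\Omega_{cont}\}\tag{2.3}$$

Both sets are closed and convex, and Lemma 1 below shows that they are non-empty. By the projection theorem, $\Pi(e,\cdot)$ has exactly one minimizer $u=u(e)$ on $K(e)$. It is characterized by the **state problem**

$$u\in K(e)\qquad\quad a(e,u,v-u)\ge\langle f(e),v-u\rangle\quad\forall v\in K(e)\tag{2.4}$$

Expanding the quadratic functional $\Pi(e,\cdot)$ about $u(e)$ and using (2.1) and (2.4), we get

$$\tfrac\alpha2\|v-u(e)\|^2\le\Pi(e,v)-\Pi(e,u(e))\qquad\forall v\in K(e)\tag{2.5}$$

The weight is $W(e)=\int_\Omega(\omega_1H_0+2\omega_2e)\,d\Omega>0$. For finitely many subdomains $\Omega_i^*$ and constants $\sigma_R,\tau_R>0$, the violation of the stress bounds is measured by

$$P(e,v)=\sum_i\Big[\frac{9}{4\operatorname{meas}\Omega_i^*}\int_{\Omega_i^*}\frac{M_{xx}^2+M_{yy}^2+(\sigma_R/\tau_R)^2M_{xy}^2}{(H_0/2+e)^4}\,d\Omega-\sigma_R^2\Big]^+$$

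The coefficients in these formulas are Lipschitz functions of $e\in[e_{\min},e_{\max}]$, the terms involving $v$ are linear or quadratic, and $t\mapsto t^+$ is Lipschitz. Hence $W$, $P$ and the $L_2$-valued map $\mathbf M$ are continuous in $(e,v)$. For the same reason, if $v,v'$ lie in a fixed bounded subset of $V$, then

$$|\Pi(e,v)-\Pi(e',v')|\le C\big(\|e-e'\|_\infty+\|v-v'\|\big)\tag{2.6}$$

Put $p(e)=P(e,u(e))$ and $G_{ad}=\{e\in U_{ad}:p(e)=0\}$. The optimal control problem and its penalized version, with $\varepsilon>0$, are

$$(\mathcal P)\quad\min_{e\in G_{ad}}W(e)\qquad\qquad\qquad(\mathcal P_\varepsilon)\quad\min_{e\in U_{ad}}\Big\{W(e)+\frac1\varepsilon\,p(e)\Big\}$$

## 3. Existence of an optimal control

We first estimate the dependence of the state on the thickness and then deduce the existence results.

**Lemma 1.** Let $K(e)$ be given by (2.2) with (H0), or by (2.3). There exist $\delta>0$ and a function $w$, belonging to every $K(e)$, such that for all $e,e'\in U_{ad}$

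$$z\in K(e'),\quad d=\|e-e'\|_\infty\qquad\Longrightarrow\qquad\frac{\delta z+d\,w}{\delta+d}\in K(e)\tag{3.1}$$

**Proof.** For (2.3), take $w=0$ and $\delta=1$. For (2.2), the set $\{\overline\psi\ge0\}$ is a compact subset of $\Omega$ by (H0). Choose a non-negative $w\in C_0^\infty(\Omega)$ that exceeds $\max\overline\psi$ on this set. Then $w>\overline\psi$ everywhere on $\overline\Omega$, so $\delta=\min(w-\overline\psi)$ is positive and $w\ge\psi_e+\delta$ for every $e$. Finally,

$$\delta z+d\,w\ge\delta(\psi_e-d)+d(\psi_e+\delta)=(\delta+d)\psi_e\qquad\square$$

**Lemma 2.** Under the assumptions of Lemma 1,

$$\|u(e)-u(e')\|\le C\|e-e'\|_\infty^{1/2}\qquad\forall e,e'\in U_{ad}$$

**Proof.** The states are uniformly bounded, because

$$\tfrac\alpha2\|u(e)\|^2-C\|u(e)\|\le\Pi(e,u(e))\le\Pi(e,w)\le C$$

Write $u=u(e)$, $u'=u(e')$ and $d=\|e-e'\|_\infty$. The assertion is symmetric in $e$ and $e'$, so we may suppose that $\Pi(e',u')\le\Pi(e,u)$. The function $v=(\delta u'+d\,w)/(\delta+d)$ lies in $K(e)$ by (3.1), and

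$$\|v-u'\|\le\frac d\delta\,\|w-u'\|\le Cd$$

By (2.5), the ordering of the energies and (2.6),

$$\tfrac\alpha2\|v-u\|^2\ \le\ \Pi(e,v)-\Pi(e,u)\ \le\ \Pi(e,v)-\Pi(e',u')\ \le\ Cd\tag{3.2}$$

Thus $\|u-u'\|\le C(d^{1/2}+d)$. This proves the lemma, since $d\le e_{\max}$. $\square$

**Theorem 1.** Let $K(e)$ be given by (2.2) with (H0), or by (2.3). Then $(\mathcal P_\varepsilon)$ has a solution for every $\varepsilon>0$.

Suppose also that $G_{ad}\ne\emptyset$. Then $(\mathcal P)$ has a solution. If $\varepsilon_n\to0^+$ and $e_n$ solves $(\mathcal P_{\varepsilon_n})$, then $\{e_n\}$ has a uniformly convergent subsequence. The limit $e_*$ of any such subsequence solves $(\mathcal P)$, and along it

$$u(e_n)\to u(e_*)\ \text{ strongly in }V\qquad\quad\mathbf M(e_n,u(e_n))\to\mathbf M(e_*,u(e_*))\ \text{ strongly in }L_2\tag{3.3}$$

**Proof.** By Lemma 2, $p$ is continuous on the compact set $U_{ad}$. Hence $W+p/\varepsilon$ attains its minimum there. The set $G_{ad}=p^{-1}(0)$ is compact too, so if it is non-empty, $W$ attains a minimum $W_*$ on it.

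Comparing $e_n$ with a solution of $(\mathcal P)$ gives $W(e_n)+p(e_n)/\varepsilon_n\le W_*$. Both terms on the left are non-negative, so

$$W(e_n)\le W_*\qquad\qquad p(e_n)\le\varepsilon_nW_*$$

Convergent subsequences exist by compactness. Any limit $e_*$ satisfies $W(e_*)\le W_*$ and $p(e_*)=0$, and therefore solves $(\mathcal P)$. Lemma 2 and the continuity of $\mathbf M$ give (3.3). $\square$

This completes the proof of the main result.

### The contact measure as a cost functional

Consider the sets (2.2). If $0\le\theta\in C_0^\infty(\Omega)$, then $u(e)+\theta\in K(e)$, and (2.4) gives

$$\langle\mu(e),\theta\rangle:=a(e,u(e),\theta)-\langle f(e),\theta\rangle\ge0$$

Thus $\mu(e)$ is a positive distribution, and hence a non-negative Radon measure on $\Omega$. Let $J(e)$ be its total mass.

**Theorem 2.** Under (H0), the functional $J$ is finite and attains its minimum on every non-empty closed subset of $U_{ad}$. This applies in particular to $\{e\in U_{ad}\cap H^2(\Omega):\|e\|\le R\}$ whenever that set is non-empty.

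**Proof.** Since $\Omega$ is open,

$$J(e)=\sup\{\langle\mu(e),\theta\rangle:\ \theta\in C_0^\infty(\Omega),\ 0\le\theta\le1\}$$

For such $\theta$ we have $w-\delta\theta\in K(e)$, and inserting this function in (2.4) gives $\delta\langle\mu(e),\theta\rangle\le C$. So $J$ is finite. By Lemma 2 it is a supremum of continuous functions of $e$. It is therefore lower semicontinuous and attains its minimum on non-empty compact sets. The particular set in the statement is closed under uniform convergence because closed balls of $H^2(\Omega)$ are weakly compact. $\square$

### General state problems

Here $V$ is any real reflexive Banach space. Fix $\alpha,L>0$. By *data* we mean a triple $(A,f,K)$, where $f\in V^*$, the set $K\subset V$ is non-empty, closed and convex, and $A:V\to V^*$ satisfies

$$\langle Av-Az,v-z\rangle\ge\alpha\|v-z\|^2\qquad\qquad\|Av-Az\|_{V^*}\le L\|v-z\|$$

For such data there is exactly one $u\in K$ with $\langle Au-f,v-u\rangle\ge0$ for all $v\in K$ (Kinderlehrer and Stampacchia, 1980, Chapter III).

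**Definition 1.** Data $(A_n,f_n,K_n)$ converge to data $(A,f,K)$ if:

1° $f_n\to f$ and $A_nv\to Av$ strongly in $V^*$ for each $v\in V$;

2° each $v\in K$ is a strong limit of elements $v_n\in K_n$;

3° each weak limit of a subsequence $v_{n_k}\in K_{n_k}$ lies in $K$.

**Lemma 3.** If the data converge, then the corresponding solutions satisfy $u_n\to u$ strongly in $V$.

**Proof.** Choose $v_n\in K_n$ with $v_n\to u$. By 1° and the Lipschitz bound, $g_n=f_n-A_nv_n$ tends strongly to $f-Au$. The inequality for $u_n$ gives

$$\alpha\|u_n-v_n\|^2\le\langle A_nu_n-A_nv_n,u_n-v_n\rangle\le\langle g_n,u_n-v_n\rangle$$

Hence $\{u_n\}$ is bounded. By 3°, every subsequence has a further subsequence converging weakly to some $z\in K$. Along it, the right-hand side tends to $\langle f-Au,z-u\rangle\le0$. Therefore $u_n-v_n\to0$ strongly along the whole sequence. $\square$

**Theorem 3.** Let the data depend on a control $e$ in a non-empty compact metric space, and let them converge whenever the controls do. Then the solution $u(e)$ is strongly continuous in $e$. If $\mathcal L(e,v)$ is lower semicontinuous under convergence of $e$ and strong convergence of $v$, then $\mathcal L(e,u(e))$ attains its minimum.

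**Proof.** Continuity is Lemma 3. It makes $e\mapsto\mathcal L(e,u(e))$ lower semicontinuous on a compact space. $\square$

Assumptions (H1) and (3.2) of Lovíšek (2002), with his continuous load $f+Be$, imply these hypotheses. Condition 3° follows by applying his assumption on the sets to subsequences of the controls.

## 4. Approximate optimal control by finite elements

We return to the plate, in the setting of Section 4 of Lovíšek (2002): $\Omega$ is a parallelogram and $K$ is the cone (2.3). Let $\mathcal T_h$, $h\to0^+$, be a sequence of uniform partitions into cells of diameter $h$, with sides parallel to those of $\Omega$ and with bounded aspect ratios. The closures of $\partial\Omega_{disp}$ and $\partial\Omega_{cont}$ are assumed to be unions of edges of each partition.

Let $V_h\subset V$ consist of the piecewise bicubic functions, and $U_{ad}^h\subset U_{ad}$ of the piecewise bilinear ones, in coordinates parallel to the sides. Let $N_h$ consist of the nodes in the closure of $\partial\Omega_{cont}$, together with either the nodes in $\Omega_*$ or the vertices of the cells contained in $\overline\Omega_*$. For both choices, the closure $Z$ of $\Omega_*\cup\partial\Omega_{cont}$ satisfies

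$$N_h\subset Z\qquad\qquad\operatorname{dist}(x,N_h)\to0\quad\forall x\in Z\tag{4.1}$$

Let $u_h(e)$ solve (2.4) with $K$ replaced by $K_h=\{v\in V_h:v\ge0\text{ on }N_h\}$. The approximate problem is

$$(\mathcal P_{\varepsilon h})\quad\min_{e\in U_{ad}^h}\Big\{W(e)+\frac1\varepsilon P(e,u_h(e))\Big\}$$

### Approximation of states and controls

The original argument relies on the density of smooth functions in $K$. The next lemma makes this unnecessary.

**Lemma 4.** For every $v\in V$ there are $v_h\in V_h$ that agree with $v$ at all nodes and converge to $v$ strongly in $V$.

**Proof.** After an affine change of variables, $\Omega$ is a rectangle. Let $\Gamma$ be the closure of $\partial\Omega_{disp}$. A piecewise bicubic $C^1$ function is determined by its value and its derivatives $\partial_x,\partial_y,\partial_{xy}$ at the nodes, and these may be prescribed freely. If all four vanish at both ends of an edge, then the function and its gradient vanish on that edge (the Bogner–Fox–Schmit element; Ciarlet, 1978).

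Give $v_h$ the nodal values of $v$. At nodes on $\Gamma$, set the three derivatives equal to zero. At any other node, take them from the $L_2$-projection of $v$ onto the bicubic polynomials on one adjacent cell. Then $v_h\in V_h$.

For a cell $T$, let $\widetilde T$ be the rectangle formed by $T$ and the cells touching it. We claim that

$$\|\nabla^2(v-v_h)\|_{L_2(T)}\le C\|\nabla^2v-m_T\|_{L_2(\widetilde T)}\tag{4.2}$$

where $m_T=0$ if $T$ has a vertex on $\Gamma$, and $m_T$ is the mean of $\nabla^2v$ over $\widetilde T$ otherwise.

Both sides scale alike and the aspect ratios are bounded, so it suffices to consider unit cells. There are then finitely many configurations, and in each of them the linear map $v\mapsto(v-v_h)|_T$ is bounded from $H^2(\widetilde T)$ to $H^2(T)$. If $T$ has a vertex on $\Gamma$, then $\partial\widetilde T$ contains a clamped edge, and (4.2) follows from the Friedrichs inequality on $\widetilde T$. Otherwise the map annihilates quadratic polynomials. Subtract the quadratic $q$ for which $\nabla^2q=m_T$ and both $v-q$ and $\nabla(v-q)$ have mean zero on $\widetilde T$. Two applications of the Poincaré inequality give (4.2).

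Now square (4.2) and sum over $T$. Each cell lies in at most nine sets $\widetilde T$. The cells with a vertex on $\Gamma$ contribute at most a constant times the integral of $|\nabla^2v|^2$ over a boundary strip of width $O(h)$, which tends to zero. For the other cells we use

$$\sum_T\|g-\operatorname{mean}_{\widetilde T}g\|_{L_2(\widetilde T)}^2\to0\qquad\forall g\in L_2(\Omega)$$

This is clear for $g\in C(\overline\Omega)$. It extends by density, because the square root of the sum is a seminorm bounded by $3\|g\|_{L_2(\Omega)}$. Hence $\nabla^2(v-v_h)\to0$ in $L_2(\Omega)$, and the Friedrichs inequality finishes the proof. $\square$

**Lemma 5.** Every $e\in U_{ad}$ is a uniform limit of functions $o_h\in U_{ad}^h$.

**Proof.** Let $x_0$ be the centre of $\Omega$ and $0<\lambda<1$. The function $e(x_0+\lambda(x-x_0))$ is defined on a neighbourhood of $\overline\Omega$. Taking $\lambda$ near 1 and mollifying, we obtain a smooth $\widetilde e$ arbitrarily close to $e$ in $C(\overline\Omega)$, with values in $[e_{\min},e_{\max}]$ and slope bounds $\lambda C_1,\lambda C_2$. Its bilinear interpolants keep the bounds on the values and converge to $\widetilde e$ in $W^{1,\infty}(\Omega)$. They therefore belong to $U_{ad}^h$ for small $h$. Thus $\operatorname{dist}(e,U_{ad}^h)\to0$. $\square$

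### Convergence of the approximate designs

**Theorem 4.** In the setting of this section, fix $\varepsilon>0$. Each problem $(\mathcal P_{\varepsilon h})$ has a solution, and every sequence of solutions $e_h$ has a uniformly convergent subsequence. The limit $e_\varepsilon$ of any such subsequence solves $(\mathcal P_\varepsilon)$. Along it, $u_h(e_h)\to u(e_\varepsilon)$ strongly in $V$, and the corresponding moments converge strongly in $L_2$.

**Proof.** The proof of Lemma 2 applies to the cone $K_h$, with $w=0$. So the discrete cost is continuous on the non-empty compact set $U_{ad}^h$ and attains its minimum.

Next we show that

$$o_h\in U_{ad}^h,\quad o_h\to e\text{ uniformly}\qquad\Longrightarrow\qquad u_h(o_h)\to u(e)\text{ strongly in }V\tag{4.3}$$

Apply Lemma 3 with $A_hv=a(o_h,v,\cdot)$, the loads $f(o_h)$ and the sets $K_h$. Condition 1° holds because the coefficients converge uniformly. Condition 2° follows from Lemma 4 and $N_h\subset Z$. For 3°, let $z_h\in K_h$ converge weakly to $z$ along a subsequence. The convergence is uniform by the compact embedding, so (4.1) gives $z\ge0$ on $Z$, that is, $z\in K$. This proves (4.3).

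By compactness of $U_{ad}$, a subsequence of $\{e_h\}$ converges to some $e_\varepsilon$. For any such subsequence, (4.3) gives the convergence of the states, and hence of the moments. Take any $e\in U_{ad}$ and choose $o_h\to e$ by Lemma 5. Optimality of $e_h$ gives

$$W(e_h)+\frac1\varepsilon P(e_h,u_h(e_h))\le W(o_h)+\frac1\varepsilon P(o_h,u_h(o_h))$$

Using (4.3) on both sides, we obtain $W(e_\varepsilon)+p(e_\varepsilon)/\varepsilon\le W(e)+p(e)/\varepsilon$. Thus $e_\varepsilon$ solves $(\mathcal P_\varepsilon)$. $\square$
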